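# On left monotonic shared information and local simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decompositions of the information that finite random variables carry about a target $S$. If shared information is left monotonic, unique information cannot vanish exactly on the Blackwell order. We determine which order takes its place, for decompositions that are nonnegative for three sources and left monotonic under stochastic maps of the target. The unique information of $X$ with respect to $Y$ must vanish whenever $(S,X)$ can be simulated from $(S,Y)$ by independent channels at both ends. In one such decomposition, which is continuous and nonnegative for any number of sources, it vanishes in no other case. Under the same assumptions, two independent uniform bits share exactly one bit about their copy. When $X$ is a function of $S$, we compute the smallest possible rate of shared information over independent repetitions. Its two thresholds are the Gács–Körner and Wyner common informations of $S$ and $Y$. We also show that the extractable versions of two standard measures have no nonnegative extension to three sources.

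## I. Introduction

The information decomposition problem of Williams and Beer [2] asks how the information that several sources carry about a target $S$ is divided among them. For two sources $X,Y$, one looks for nonnegative shared, unique and complementary parts with

$$
I(S;X)=SI(S;X,Y)+UI(S;X\setminus Y),\qquad I(S;X|Y)=CI(S;X,Y)+UI(S;X\setminus Y),
$$

where $SI$ and $CI$ are symmetric in the sources. Many further requirements have been proposed; see [5] for a recent survey. The *Blackwell property* [3] says that $UI(S;X\setminus Y)=0$ exactly when the channel $S\to X$ is a garbling of $S\to Y$. *Left monotonicity* [4] says that processing the target cannot increase $SI$.

Rauh, Banerjee, Olbrich, Jost and Bertschinger [1] made any bivariate measure left monotonic by maximizing it over maps of the target. They called the result *extractable shared information*, and they proved that left monotonicity excludes the Blackwell property. This suggests a question: **if shared information is left monotonic, which order does unique information detect instead?**

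We answer it for decompositions that are nonnegative for three sources and left monotonic in the probabilistic sense of [1]. Write $P_{SX}\preceq P_{SY}$ if $P_{SX}$ arises from $P_{SY}$ by applying one channel to $S$ and, independently, another to $Y$. Then

$$
UI(S;X\setminus Y)=0\ \text{ in every such decomposition}\quad\Longleftrightarrow\quad P_{SX}\preceq P_{SY}. \tag{1}
$$

The two directions are Theorems 1 and 4. From three sources, Theorem 1 uses only a triangle inequality for $UI$. It assumes neither continuity nor any link to the Blackwell order.

Theorem 1 also shows that the target may be relabelled separately for each source without changing $SI$. Such a measure therefore cannot tell whether two sources know the same part of $S$ or different parts. It can still see more than the numbers $I(S;X)$ and $I(S;Y)$. Theorem 3 describes all probabilistically left monotonic decompositions that are nonnegative for any number of sources. Theorem 6 computes how little a noiseless source can share with an arbitrary one, per independent repetition.

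The closest earlier results are impossibility theorems. Nonnegativity for three sources contradicts the identity axiom of [7], as shown in [8], even if the axiom is required only for independent sources [9]. It also contradicts the target and source chain rules [9], [10]. For the copy of two independent uniform bits, the extractable version of the measure from [3] gives half a bit [1]. The conflict between left monotonicity and the value zero is discussed in [11], and the value of one bit is defended in [12]. Under our assumptions, one bit is the only possible value.

Several ingredients come from elsewhere. The relation $\preceq$ is the single-copy form of non-interactive simulation [14] and is called independent garbling in game theory [15]. The passage from monotonicity under conditional expectations to invariance under rearrangements, in Theorem 1, follows an idea of Cherny and Grigoriev for risk measures [13]. The curve in Theorem 6 belongs to the Gray–Wyner region [16], [17], whose data processing and additivity properties are known in related forms [18], [19].

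## II. Properties of Information Decompositions

All random variables take finitely many values, and logarithms are natural. Information measures are functions of the joint distribution, defined for all finite alphabets. They do not depend on the names of values or on values of probability zero.

### A. Nonnegativity and the triangle inequality

A *bivariate decomposition* is a function $SI(S;X,Y)$, symmetric in $X,Y$, such that $UI(S;X\setminus Y):=I(S;X)-SI(S;X,Y)$ satisfies

$$
0\le UI(S;X\setminus Y)\le\min\{I(S;X),\,I(S;X|Y)\}. \tag{2}
$$

A *multivariate decomposition* is a family $SI(S;X_1,\dots,X_k)$, $k\ge1$, that satisfies the Williams–Beer axioms and is nonnegative. The axioms require symmetry in the sources and $SI(S;X_1)=I(S;X_1)$. They also require that adding a source does not increase $SI$, and leaves it unchanged if an old source is a function of the new one.

We state nonnegativity as in [20]. Let $X_B=(X_i)_{i\in B}$. For each joint distribution there must be weights $\pi(\mathcal U)\ge0$, indexed by the nonempty upward closed families $\mathcal U$ of nonempty subsets of $\{1,\dots,k\}$, such that

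$$
SI(S;X_{B_1},\dots,X_{B_m})=\sum_{\mathcal U\ni B_1,\dots,B_m}\pi(\mathcal U). \tag{3}
$$

By (3), $UI(S;X_i\setminus X_j)$ is the weight of the families that contain $\{i\}$ but not $\{j\}$. Hence nonnegativity for three sources implies

**(T)** $\quad UI(S;X\setminus Z)\le UI(S;X\setminus Y)+UI(S;Y\setminus Z)$.

Property (T) holds for the measure $I_{\min}$ of [2] and, by [6], for the bivariate measure $\widetilde{SI}$ of [3].

### B. Left monotonicity

We use both notions from [1]:

**(LM)** $\quad SI(f(S);X_1,\dots,X_k)\le SI(S;X_1,\dots,X_k)$ for every function $f$.

**(PLM)** $\quad SI(S';X_1,\dots,X_k)\le SI(S;X_1,\dots,X_k)$ for every Markov chain $S'-S-X_1\cdots X_k$.

Thus (PLM) amounts to (LM) together with the requirement that appending local noise to the target does not change $SI$. The two extractable measures are

$$
\overline{SI}(S;X,Y)=\sup_f SI(f(S);X,Y),\qquad \overline{SI}^{\,p}(S;X,Y)=\sup_{S'-S-XY}SI(S';X,Y).
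$$

Both lie between $SI$ and $\min\{I(S;X),I(S;Y)\}$, so both are bivariate decompositions.

### C. The Blackwell order and local simulation

Let $\mathcal P$ be the set of distributions of pairs of finite random variables. Write $I(P)$ for the mutual information of $P\in\mathcal P$. We put $P\preceq Q$ if there are channels $K,L$ with

$$
P(a,x)=\sum_{b,y}K(a|b)\,L(x|y)\,Q(b,y),
$$

and $P\sim Q$ if $P\preceq Q\preceq P$. The Blackwell order is the case in which $K$ is the identity. The distribution $O$ of a pair of constants satisfies $O\preceq P$ for all $P$.

Property $(*)$ of [3] says that $SI(S;X,Y)$ depends only on $P_{SX}$ and $P_{SY}$. The following auxiliary lemma, proved in the appendix, spares us from assuming it.

**Lemma 1.** *A bivariate decomposition with (T) satisfies $(*)$, and $UI(S;X\setminus Y)=0$ whenever $S\to X$ is a garbling of $S\to Y$.*

## III. Unique Information and Local Simulation

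The idea is to rearrange the target, as seen by one source, in many small steps. Each step will cost a Jensen–Shannon divergence

$$
J(a,b)=H\big(\tfrac{a+b}2\big)-\tfrac12H(a)-\tfrac12H(b).
$$

As in a quasi-static process, the total cost tends to zero with the step size.

**Lemma 2.** *Let $a,b$ be probability vectors and $a_j=a+\frac j\ell(b-a)$ for $0\le j\le\ell$. Then*

$$
\sum_{j=0}^{\ell-1}J(a_j,a_{j+1})\le\varepsilon_\ell:=\frac1\ell\sum_{j=0}^{\ell-1}\frac1{j+1/2},
$$

*and $\varepsilon_\ell\to0$ as $\ell\to\infty$.*

*Proof.* Bounding relative entropy by $\chi^2$ gives $J(p,q)\le\frac12\sum_i(p(i)-q(i))^2/(p(i)+q(i))$. With $t=(j+\frac12)/\ell$ we have $a_j+a_{j+1}\ge2\min\{t,1-t\}(a+b)$. Therefore

$$
J(a_j,a_{j+1})\le\frac1{4\ell^2\min\{t,1-t\}}\sum_i\frac{(a(i)-b(i))^2}{a(i)+b(i)}\le\frac1{2\ell^2}\Big(\frac1t+\frac1{1-t}\Big).
$$

Summing over $j$ gives the bound, and $\varepsilon_\ell=O(\log\ell/\ell)$. ∎

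Let $\Omega$ be an atomless measure space of mass at most one, and let $\mathcal Z$ be a finite set. Let $\mathcal C$ consist of all measurable maps $\Omega\to\mathcal Z$ that give each value a prescribed positive mass, identified when equal almost everywhere. Suppose that $\delta:\mathcal C\times\mathcal C\to[0,\infty)$ vanishes on the diagonal and satisfies the triangle inequality.

A *$(z,z')$-swap of size $m$* exchanges the values of $Z\in\mathcal C$ on two sets $E\subseteq\{Z=z\}$ and $E'\subseteq\{Z=z'\}$, each of mass $m$. We say that $\{z,z'\}$ *has price $c$* if there is $m_0>0$ such that $\delta(Z',Z)\le cm$ whenever $Z'$ arises from any $Z\in\mathcal C$ by such a swap with $m\le m_0$. The bound then holds for all $m$, since a swap can be divided into smaller ones.

**Lemma 3.** *Let $\mathcal Z_0\subseteq\mathcal Z$. Suppose that any two distinct elements of $\mathcal Z_0$ are joined by a path of distinct elements of $\mathcal Z$ whose edges have prices adding up to at most $c$. If $Z,Z'\in\mathcal C$ both take values in $\mathcal Z_0$ wherever they differ, then $\delta(Z',Z)\le2c|\mathcal Z_0|$.*

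*Proof.* Consider such a path $z_0,\dots,z_\ell$ and a $(z_0,z_\ell)$-swap of small size $m$ on sets $E_0,E_\ell$. For $0<j<\ell$, choose $E_j\subseteq\{Z=z_j\}$ of mass $m$. The transposition $(z_0\,z_\ell)$ is a product of transpositions $(z_j\,z_{j+1})$, each used at most twice. Apply these in turn to the values of the map on $\bigcup_jE_j$. Each step is a swap of size $m$, and their composition is the given swap. Thus every pair in $\mathcal Z_0$ has price $2c$.

Now treat the elements $z\in\mathcal Z_0$ one at a time, writing $Z$ for the current map. The sets $\{Z=z\ne Z'\}$ and $\{Z\ne z=Z'\}$ have equal mass. Divide the second according to the value of $Z$, divide the first into pieces of matching masses, and swap corresponding pieces. This costs at most $2c$ and achieves $\{Z=z\}=\{Z'=z\}$. Only points where the maps differ are changed. Values treated earlier do not occur at such points, so they remain correct. ∎

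**Theorem 1.** *Let $SI$ be a bivariate decomposition with (T) and (PLM). There is a function $D:\mathcal P\times\mathcal P\to[0,\infty)$ such that*

$$
UI(S;X\setminus Y)=D(P_{SX},P_{SY}),
$$

*with the following properties:*

*a) $D$ satisfies the triangle inequality, and $D(P,Q)-D(Q,P)=I(P)-I(Q)$.*

*b) $D(P,Q)=0$ whenever $P\preceq Q$.*

*c) $D(P_{AX},P_{BY})\le H(A|B)+H(X|Y)$ for all jointly distributed $A,X,B,Y$.*

*Proof.* A *profile* is a measurable map $\kappa$ from $[0,1]$, with Lebesgue measure, to the distributions on a finite alphabet, taking finitely many values. Put $I(\kappa)=H(\int\kappa)-\int H(\kappa)$.

Given profiles $\kappa,\lambda$, choose a finite random variable $T$ on $[0,1]$ of which both are functions. Given $T$, draw $X$ from $\kappa$ and $Y$ from $\lambda$ independently, and set

$$
u(\kappa,\lambda)=UI(T;X\setminus Y).
$$

If $T'$ refines $T$, then $T-T'-XY$ and $T'-T-XY$ are both Markov chains. By (PLM), $u$ therefore does not depend on the choice of $T$. It satisfies the triangle inequality by (T). Since $I(T;X)=I(\kappa)$, symmetry of $SI$ gives

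$$
u(\kappa,\lambda)-u(\lambda,\kappa)=I(\kappa)-I(\lambda). \tag{4}
$$

*Step 1: averaging is free.* Let $\kappa=\mathbb E[\lambda|F]$ for a finite random variable $F$, and take $T=(F,\lambda)$. Then $P_{FX}=P_{FY}$. By (PLM) and Lemma 1,

$$
SI(T;X,Y)\ge SI(F;X,Y)=I(F;X)=I(\kappa).
$$

Hence $u(\kappa,\lambda)=0$.

*Step 2: the price of a swap.* Let $\lambda'$ arise from $\lambda$ by exchanging the values $a,b$ on sets $E,E'$ of mass $m$. Let $\bar\lambda$ equal $(a+b)/2$ on $E\cup E'$ and $\lambda$ elsewhere. It is a conditional expectation of both $\lambda$ and $\lambda'$. By Step 1 and (4),

$$
u(\lambda',\lambda)\le u(\lambda',\bar\lambda)+u(\bar\lambda,\lambda)=I(\lambda')-I(\bar\lambda)=2mJ(a,b).
$$

*Step 3: rearranging is free.* Let $\kappa,\lambda$ be profiles with the same distribution, with alphabet $\mathcal X$ and set of values $\mathcal Z_0$. We claim that $u(\kappa,\lambda)=0$.

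Fix $\ell$ and $0<\eta<1$. Let $G$ consist of an $\eta$-fraction of each level set of $(\kappa,\lambda)$. On $G$, choose a profile whose values are all the vectors $a+\frac j\ell(b-a)$ with $a,b\in\mathcal Z_0$ and $0\le j\le\ell$, each with positive mass. Overwrite both $\kappa$ and $\lambda$ by it on $G$, obtaining $\kappa^*$ and $\lambda^*$.

These two profiles have the same distribution and take values in $\mathcal Z_0$ wherever they differ. By Step 2 and Lemma 2, Lemma 3 applies with $\delta=u$ and $c=2\varepsilon_\ell$. Thus $u(\kappa^*,\lambda^*)\le4|\mathcal Z_0|\varepsilon_\ell$.

By $(*)$, we may compute $u(\kappa,\kappa^*)$ with outputs $X,X^*$ that agree outside $G$. Then (2) gives

$$
u(\kappa,\kappa^*)\le H(X|X^*)\le h(\eta)+\eta\log|\mathcal X|,
$$

where $h$ is the binary entropy. The same bound holds for $u(\lambda^*,\lambda)$. Altogether,

$$
u(\kappa,\lambda)\le2h(\eta)+2\eta\log|\mathcal X|+4|\mathcal Z_0|\varepsilon_\ell.
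$$

Letting $\eta\to0$ and $\ell\to\infty$ proves the claim.

*Step 4: the function $D$.* Represent $P_{AX}$ by the profile $P_{X|A}(\cdot|A)$, with $A$ realized on $[0,1]$. Define $D(P,Q)=u(\kappa,\lambda)$, where $\kappa$ represents $P$ and $\lambda$ represents $Q$. By Step 3 and the triangle inequality, the two realizations may be chosen separately without changing the value. The formula for $UI$ and property a) follow.

For b), the triangle inequality lets us treat one coordinate at a time. If $P$ arises from $Q=P_{BY}$ by a channel on $Y$, use Lemma 1. If it arises by a channel $B\to A$, realize $(A,B)$ jointly on $[0,1]$. Then $\kappa=\mathbb E[\lambda|A]$, and Step 1 applies.

For c), both pairs are $\preceq P_{AB,XY}$. By a) and b),

$$
D(P_{AX},P_{BY})\le I(AB;XY)-I(B;Y)=I(A;XY|B)+I(B;X|Y)\le H(A|B)+H(X|Y).\qquad∎
$$

**Corollary 2.** *Under the assumptions of Theorem 1, if $P_{SX}\sim P_{S'X'}$ and $P_{SY}\sim P_{S'Y'}$, then $SI(S;X,Y)=SI(S';X',Y')$. The two equivalences may use different channels between the targets.*

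*Proof.* By a) and b), $D$ is invariant under $\sim$ in each argument. So is $I$. ∎

If only (LM) is assumed, these conclusions hold in the limit of appending local noise to the target.

**Proposition 4.** *Let $SI$ be a bivariate decomposition with (T) and (LM). Then*

$$
\overline{SI}^{\,p}(S;X,Y)=\sup_{N-S-XY}SI(SN;X,Y),
$$

*and $\overline{SI}^{\,p}$ satisfies (T) and (PLM).*

*Proof.* The formula holds because $SI(N;X,Y)\le SI(SN;X,Y)$ and $SN$ is itself an admissible target. Property (PLM) follows by composing channels.

Given three noise variables, draw them independently given $S$, and let $N$ be the resulting triple. By (LM), $N$ does at least as well as each of them. So the suprema for the source pairs $XY$, $YZ$ and $XZ$ are approached along one sequence of targets $SN$. Appending $N$ changes no mutual information with the sources, and therefore (T) passes to the limit. ∎

## IV. Left Monotonic Information Decompositions

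We next describe all multivariate decompositions with (PLM). Each is given by a single Venn diagram, with one set for every pair distribution, that serves for all targets at once.

**Theorem 3.** *A family $SI$ is a multivariate decomposition with (PLM) if and only if there are a measure $\mu$ and measurable sets $\Lambda(P)$, $P\in\mathcal P$, such that*

$$
\mu(\Lambda(P))=I(P),\qquad\mu(\Lambda(P)\setminus\Lambda(Q))=0\ \text{ for }P\preceq Q,
$$

*and*

$$
SI(S;X_1,\dots,X_k)=\mu\big(\Lambda(P_{SX_1})\cap\dots\cap\Lambda(P_{SX_k})\big).
$$

*Proof.* Given such sets, the Williams–Beer axioms and (PLM) follow from the inclusions. For almost every $\omega$, the family $\{B:\omega\in\Lambda(P_{SX_B})\}$ is upward closed. Let $\pi(\mathcal U)$ be the measure of the set where this family equals $\mathcal U$. Then (3) holds.

Conversely, let $SI$ be a multivariate decomposition with (PLM). Applying (3) with one additional source gives

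$$
SI(S;X_1,X_2,\dots,X_k)-SI(S;X_1',X_2,\dots,X_k)\le UI(S;X_1\setminus X_1').
$$

By Theorem 1, we may thus replace $X_i$ by $X_i'$ without changing $SI$ whenever $P_{SX_i}\sim P_{SX_i'}$.

Now consider two systems with $P_{SX_i}\sim P_{S'X_i'}$ for all $i$. Realize them independently and use the common target $SS'$. By (PLM), neither value of $SI$ changes. Replacing the sources one at a time shows that the two values agree. Hence

$$
SI(S;X_1,\dots,X_k)=\Phi(P_{SX_1},\dots,P_{SX_k})
$$

for a function $\Phi$ that is invariant under $\sim$ in each argument. It is defined on all tuples: take independent pairs $(A_i,X_i)$ with distributions $P_i$, and let $S=A_1\cdots A_k$.

For this system, map each $\mathcal U$ to the vector that records which singletons it contains, and discard the zero vector. The weights $\pi$ give a measure on $\{0,1\}^k\setminus\{0\}$ under which $\{\omega:\omega_i=1\text{ for all }i\in B\}$ has mass $\Phi((P_i)_{i\in B})$. These masses determine the measure by inclusion–exclusion. So the measures for different tuples are consistent.

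They define a finitely additive measure on the ring generated by the sets $\Lambda(P)=\{\omega\in\{0,1\}^{\mathcal P}:\omega_P=1\}$. Every set in this ring is compact and open in the product topology, so countable additivity is automatic. Carathéodory's theorem gives $\mu$. Finally, $\mu(\Lambda(P))=I(P)$ and $\mu(\Lambda(P)\setminus\Lambda(Q))=D(P,Q)$, which vanishes for $P\preceq Q$. ∎

To construct examples, call $g:\mathcal P\to\mathbb R$ a *summand* of the mutual information if $g(O)=0$ and

$$
0\le g(Q)-g(P)\le I(Q)-I(P)\qquad\text{whenever }P\preceq Q. \tag{5}
$$

In other words, both $g$ and $I-g$ obey data processing at both ends. It suffices to check (5) for a channel acting on one coordinate.

Theorem 3, applied to the intervals $\Lambda(P)=[-g(P),\,I(P)-g(P)]$, shows that

$$
SI_g(S;X_1,\dots,X_k)=\min_i g(P_{SX_i})+\min_i\,(I-g)(P_{SX_i}) \tag{6}
$$

is a multivariate decomposition with (PLM). So is any countable convex combination of such decompositions. The unique information of (6) satisfies

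$$
UI_g(S;X\setminus Y)\ge g(P_{SX})-g(P_{SY}). \tag{7}
$$

The choice $g=0$ gives the minimum mutual information measure [4], [21]. The next lemma supplies enough other summands to detect $\preceq$.

**Lemma 5.** *There are summands $g_1,g_2,\dots$, continuous on each pair of alphabets, such that $P\not\preceq Q$ implies $g_j(P)>g_j(Q)$ for some $j$.*

*Proof.* View a channel as a map to probability column vectors. Use Euclidean norms for vectors and matrices. For a matrix $V\in\mathcal P$ and $\eta>0$, define

$$
G(P_{AX})=\max_{K,L}\Big\{-\big\|V-\mathbb E[K(A)L(X)^{\top}]\big\|-\eta\,\mathbb E\|K(A)\|^2-\eta\,\mathbb E\|L(X)\|^2\Big\},
$$

where $K,L$ are channels into the two alphabets of $V$. The maximum is over a compact set, so $G$ is continuous.

We claim that $2\eta(G-G(O))$ is a summand. The two coordinates are treated in the same way, so consider a Markov chain $A-X-X'$ and put $\Delta=I(A;X)-I(A;X')$.

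Given a channel $L'$ on $X'$, use $L(X)=\mathbb E[L'(X')|X]$. The matrix in the first term is unchanged, and $\mathbb E\|L\|^2\le\mathbb E\|L'\|^2$ by Jensen's inequality. Hence $G(P_{AX})\ge G(P_{AX'})$.

In the other direction, given $K$ and $L$, use $L'(X')=\mathbb E[L(X)|X']$. Define $t\ge0$ by

$$
t^2=\mathbb E\|L-L'\|^2=\mathbb E\|L\|^2-\mathbb E\|L'\|^2,
$$

and put $v=\mathbb E[K(A)|X]-\mathbb E[K(A)|X']$. By Pinsker's inequality,

$$
\mathbb E\|v\|^2\le\mathbb E\|P_{A|X}-P_{A|X'}\|_1^2\le2\Delta.
$$

The Markov property and $\mathbb E[L-L'|X']=0$ give

$$
\mathbb E[K(A)(L-L')^\top]=\mathbb E[v\,(L-L')^\top].
$$

By Cauchy–Schwarz, this matrix has norm at most $\sqrt{2\Delta}\,t$. Passing from $L$ to $L'$ therefore lowers the objective by at most

$$
\sqrt{2\Delta}\,t-\eta t^2\le\frac{\Delta}{2\eta}.
$$

This proves the claim.

Let $g_1,g_2,\dots$ list these summands for all rational $V$ and $\eta$. Suppose that $P\not\preceq Q$. The distributions on the alphabets of $P$ that are $\preceq Q$ form a compact set, at some distance $r>0$ from $P$. Choose $\|V-P\|<r/4$ and $\eta<r/4$. Identity channels give $G(P)\ge-r/4-2\eta>-3r/4$, whereas $G(Q)\le-3r/4$. ∎

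**Theorem 4.** *There is a continuous multivariate decomposition with (PLM) in which $UI(S;X\setminus Y)=0$ if and only if $P_{SX}\preceq P_{SY}$.*

*Proof.* Take $SI=\sum_{j\ge1}2^{-j}SI_{g_j}$ with the summands of Lemma 5. On fixed alphabets the series converges uniformly, so $SI$ is continuous. If $P_{SX}\preceq P_{SY}$, each $UI_{g_j}(S;X\setminus Y)$ vanishes. Otherwise one of them is positive, by (7). ∎

Theorems 1 and 4 together prove (1). The same tools identify the smallest admissible shared information. Define

$$
d(P,Q)=\inf\sum_{j=1}^n\max\{0,\,I(P_{j-1})-I(P_j)\},
$$

where the infimum is over all sequences $P=P_0,\dots,P_n=Q$ whose consecutive members are comparable under $\preceq$. Put

$$
\underline{SI}(S;X,Y)=I(S;X)-d(P_{SX},P_{SY}).
$$

**Proposition 6.** *Every bivariate decomposition with (T) and (PLM) satisfies $SI\ge\underline{SI}$. At any fixed distribution, the values of $SI(S;X,Y)$ over all multivariate decompositions with (PLM) fill the interval from $\underline{SI}(S;X,Y)$ to $\min\{I(S;X),I(S;Y)\}$.*

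*Proof.* For comparable $P,Q$, Theorem 1 gives $D(P,Q)=\max\{0,I(P)-I(Q)\}$. Thus $D\le d$ by the triangle inequality.

Prepending one member to a sequence shows that $g=d(\,\cdot\,,P_{SY})$ satisfies (5). Also $g(O)=g(P_{SY})=0$. By (7), $SI_g$ attains the lower end of the interval. The zero summand attains the upper end, and convex combinations attain the rest. ∎

## V. Examples

### A. The copy of two bits

Let $X,Y$ be independent uniform bits and $S=(X,Y)$. Exchanging the two coordinates of $S$ turns $P_{SY}$ into $P_{SX}$. By Theorem 1, every bivariate decomposition with (T) and (PLM) has

$$
SI=CI=1\text{ bit},\qquad UI(S;X\setminus Y)=UI(S;Y\setminus X)=0.
$$

These are the values for which $I_{\min}$ was criticized in [7].

### B. Extraction with three sources

Extraction preserves nonnegativity for two sources [1, Lemma 2]. For three sources it does not, however the remaining terms are defined.

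**Corollary 5.** *Let $SI\le I_{\min}$ be a bivariate decomposition, for example $I_{\min}$ or $\widetilde{SI}$. Then $\overline{SI}$ and $\overline{SI}^{\,p}$ both violate (T). Neither extends to a nonnegative decomposition for three sources.*

*Proof.* The inequality $\widetilde{SI}\le I_{\min}$ is shown in [3]. Both extracted measures satisfy (LM), and the probabilistic extraction of either is $\overline{SI}^{\,p}$. If one of them satisfied (T), then by Proposition 4, Theorem 1 would apply to $\overline{SI}^{\,p}$.

Let $S,N$ be independent uniform bits, $X=\min\{S,N\}$ and $Y=\max\{S,N\}$. Flipping both coordinates turns $P_{SY}$ into $P_{SX}$. So we would have

$$
\overline{SI}^{\,p}(S;X,Y)=I(S;X)=\tfrac34\log\tfrac43.
$$

For a Markov chain $S'-S-XY$, put $q=\Pr(S=1|S')$. By the definition of $I_{\min}$,

$$
I_{\min}(S';X,Y)=\mathbb E\min\{\psi(q),\psi(1-q)\},
$$

where $\psi(q)$ is the relative entropy of $\mathrm{Bernoulli}(q/2)$ with respect to $\mathrm{Bernoulli}(1/4)$. The function $\psi$ increases on $[\frac12,1]$, and this interval contains $q$ or $1-q$. Hence $\overline{SI}^{\,p}(S;X,Y)\le\psi(1)=\frac12\log\frac43$, a contradiction. ∎

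### C. A noiseless source and a noisy source

Suppose that $X$ is a function of $S$. By Corollary 2, it does not matter which function it is, as long as its distribution is fixed. For the smallest rate over independent repetitions, only its entropy matters. Define

$$
\Gamma(R)=I(S;Y)-\min\{I(S;Y|W):\ I(W;SY)\le R\}.
$$

The minimum is attained, by the usual cardinality bound [24]. The function $\Gamma$ is nondecreasing, and it is concave by time sharing.

The Gács–Körner common information $C_{\rm GK}(S;Y)$ is the entropy of the finest common function of $S$ and $Y$ [22]. Wyner's common information $C_{\rm W}(S;Y)$ is the minimum of $I(W;SY)$ subject to $I(S;Y|W)=0$ [23].

**Theorem 6.** *Let $X$ be a function of $S$, and let $(S^n,X^n,Y^n)$ consist of $n$ independent copies of $(S,X,Y)$. Then*

$$
\lim_{n\to\infty}\tfrac1n\,\underline{SI}(S^n;X^n,Y^n)=\Gamma(H(X)).
$$

*This rate is attained by a multivariate decomposition with (PLM) that is additive over independent, identically distributed copies. Moreover:*

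*a) $UI(S^n;X^n\setminus Y^n)=o(n)$ in every multivariate decomposition with (PLM) if and only if $H(X)\le C_{\rm GK}(S;Y)$.*

*b) $UI(S^n;Y^n\setminus X^n)=o(n)$ in every such decomposition if and only if $H(X)\ge C_{\rm W}(S;Y)$.*

*Proof.* Put $R=H(X)$. For $R=0$ the rate formula and its attainment are trivial, so assume $R>0$ in the two bounds below.

*Upper bound.* For $\alpha\ge0$, define

$$
\begin{aligned}
g_\alpha(P_{AB})&=\sup_W\{I(W;A)+I(W;B)-(1+\alpha)I(W;AB)\}\\
&=I(A;B)-\inf_W\{I(A;B|W)+\alpha I(W;AB)\}.
\end{aligned}
$$

We check that $g_\alpha$ is a summand. It is symmetric in $A,B$, and $g_\alpha(O)=0$. Let $A-B-B'$ be a Markov chain. Given $W$ for $(A,B)$, generate $B'$ from $B$ alone. Neither term in the infimum increases, so $I-g_\alpha$ obeys data processing.

Given $W$ for $(A,B')$, couple it so that $W-AB'-B$ is a Markov chain. Then $I(W;AB)\le I(W;AB')$, and

$$
I(W;A|B)\le I(WB';A|B)=I(W;A|BB')\le I(W;AB|B')=I(W;A|B').
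$$

The expression in the supremum equals $I(W;A)-I(W;A|B)-\alpha I(W;AB)$. So $g_\alpha$ also obeys data processing.

Next, $g_\alpha$ is additive over independent pairs $(A_1,B_1)$ and $(A_2,B_2)$. Independent auxiliary variables give superadditivity. For subadditivity, put $W'=WA_1B_1$ and use

$$
I(W;A_1A_2)\le I(W;A_1)+I(W';A_2),
$$

the same inequality for $B_1B_2$, and

$$
I(W;A_1B_1A_2B_2)=I(W;A_1B_1)+I(W';A_2B_2).
$$

Hence $SI_{g_\alpha}$ is additive over independent, identically distributed copies.

Choose $\alpha\ge0$ to be a supergradient of $\Gamma$ at $R$. Then

$$
g_\alpha(P_{SY})\le\sup_{r\ge0}\{\Gamma(r)-\alpha r\}=\Gamma(R)-\alpha R.
$$

Taking $W=X$ gives $(I-g_\alpha)(P_{SX})\le\alpha R$. By (6) and Proposition 6,

$$
\underline{SI}(S^n;X^n,Y^n)\le SI_{g_\alpha}(S^n;X^n,Y^n)\le n\Gamma(R).
$$

*Lower bound.* Let $SI$ be any bivariate decomposition with (T) and (PLM). Fix $W$ and $\epsilon>0$ with $I(W;SY)+3\epsilon<R$. We use the following consequence of the Gray–Wyner coding theorem [16] and Fano's inequality. For all large $n$, there is a function $M$ of $(S^n,Y^n)$ with at most $e^{n(I(W;SY)+\epsilon)}$ values such that

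$$
I(M;S^n)\ge n(I(W;S)-\epsilon),\qquad I(M;Y^n)\ge n(I(W;Y)-\epsilon).
$$

By (2),

$$
\begin{aligned}
SI(S^n;M,Y^n)&\ge I(M;S^n)+I(M;Y^n)-H(M)\\
&\ge n\big(I(S;Y)-I(S;Y|W)-3\epsilon\big).
\end{aligned} \tag{8}
$$

By (T), applied to $Y^n,M,X^n$,

$$
SI(S^n;X^n,Y^n)\ge SI(S^n;M,Y^n)-UI(S^n;M\setminus X^n). \tag{9}
$$

To bound the last term, we imitate the distribution of $M$ by a function of $X^n$. The sequences $x^n$ of probability at most $e^{-n(R-\epsilon)}$ have total mass $1-o(1)$. Pack them greedily into bins of capacities $P_M(m)$. Either all of them fit, or every bin has unused capacity below $e^{-n(R-\epsilon)}$, which adds up to at most $e^{-n\epsilon}$. Assign the remaining sequences arbitrarily.

This defines a function $M'$ of $X^n$ whose distribution is within $o(1)$ of $P_M$ in total variation. We have $P_{S^nM}\preceq P_{MM}$. Since $X$ is a function of $S$, we also have $P_{M'M'}\preceq P_{S^nX^n}$. Apply Theorem 1, using a maximal coupling of $P_M$ and $P_{M'}$ in part c). By Fano's inequality,

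$$
UI(S^n;M\setminus X^n)\le D(P_{MM},P_{M'M'})\le2H(M|M')=o(n).
$$

This bound does not depend on the decomposition. By Proposition 6, the lower bound from (8) and (9) therefore holds for $\underline{SI}$. Let $\epsilon\to0$ and optimize over $W$. The resulting rate is $\sup_{r<R}\Gamma(r)$, which equals $\Gamma(R)$ by concavity and monotonicity.

*The thresholds.* It remains to decide when $\Gamma(R)=I(S;Y)$ and when $\Gamma(R)=R$. By definition, the first holds exactly when $R\ge C_{\rm W}(S;Y)$. For the second, note that

$$
I(S;Y)-I(S;Y|W)=I(W;SY)-I(W;S|Y)-I(W;Y|S).
$$

So $\Gamma(R)=R$ exactly when some $W$ has $I(W;SY)=R$ and satisfies both $W-S-Y$ and $W-Y-S$. By double Markovity [24, Problem 16.25], such a $W$ depends on $(S,Y)$ only through their finest common function $C$. Thus $R\le H(C)$. Conversely, if $R\le H(C)$, an erased version of $C$ serves as $W$. ∎

## VI. Conclusions

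For decompositions that are nonnegative for three sources, probabilistic left monotonicity replaces the Blackwell order by the order of local simulation. The shared information may then depend on the kind of correlation that each source has with the target, but not on which part of the target that correlation concerns. This still leaves room for measures that differ from the minimum mutual information at a linear rate. By Theorem 6, a noiseless source $X$ and a second source $Y$ can both keep unique information at a positive rate exactly when

$$
C_{\rm GK}(S;Y)<H(X)<C_{\rm W}(S;Y).
$$

Two questions remain open. Under (LM) and (T) alone, our conclusions hold in the limit of appended noise, and we do not know whether the copy must already receive one bit without that noise. We also have no single-letter formula for the rate of $\underline{SI}$ when both sources are noisy.

## Appendix: Proof of Lemma 1

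We first show that $P_{SX}=P_{SY}$ implies $UI(S;X\setminus Y)=0$. Work on an atomless probability space and discard values of probability zero. Let $\mathcal S,\mathcal X$ be the alphabets of $S,X$. Put $q_x=P_{S|X=x}$, and let $\gamma$ be the smallest positive entry of these vectors.

Fix $\ell$ and $0<\eta<1$. Generate from $S$ a variable $W$ with values outside $\mathcal X$, as follows. For all $x\ne x'$ and $0<j<\ell$, it has a separate value $w$ with posterior

$$
q_w=q_x+\tfrac j\ell(q_{x'}-q_x).
$$

To achieve this, set $P(w|s)=\beta q_w(s)/P(s)$ for a small $\beta>0$, and give the remaining probability to one further value.

Let $G$ be an event of probability $\eta$, independent of $(S,X,Y,W)$. Define $X^*,Y^*$ by replacing both $X$ and $Y$ by $W$ on $G$. Then $P_{SX^*}=P_{SY^*}$, and the values $x,w$ still have posteriors $q_x,q_w$. By (2),

$$
UI(S;X\setminus X^*)\le\eta H(S),\qquad UI(S;Y^*\setminus Y)\le\eta H(S). \tag{10}
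$$

Now let $Z$ be any variable with $P_{SZ}=P_{SY^*}$. Fix $s$ and two values $z,z'$ with $q_z(s),q_{z'}(s)\ge\gamma$. Let $Z'$ arise from $Z$ by a $(z,z')$-swap of size $m$ on sets $E,E'\subseteq\{S=s\}$, where $m/\gamma\le\min\{P_Z(z),P_Z(z')\}$.

Since $(m/\gamma)q_z(s)\ge m$, there is an event $F$ of probability $m/\gamma$ with $E\subseteq F\subseteq\{Z=z\}$ and $P_{S|F}=q_z$. Choose $F'$ likewise for $E'$ and $z'$. Let $\hat Z$ equal a new symbol on $F\cup F'$ and $Z$ elsewhere. Then

$$
I(S;\hat Z|Z)=0,\qquad I(S;Z'|\hat Z)=\frac{2m}\gamma J(q_z,q_{z'}).
$$

The second identity holds because the swap preserves the joint distribution of $(S,Z)$ on $F\cup F'$. By (2) and (T),

$$
UI(S;Z'\setminus Z)\le\frac{2m}\gamma J(q_z,q_{z'}). \tag{11}
$$

Change $Y^*$ into $X^*$ on one event $\{S=s\}$ at a time. Apply Lemma 3 on that event, with $\delta(Z',Z)=UI(S;Z'\setminus Z)$ and with the maps held fixed elsewhere. Take $\mathcal Z_0=\{x:q_x(s)>0\}$. Any two of its elements are joined by a path through values $w$ with $q_w(s)\ge\gamma$. By (11) and Lemma 2, the prices along this path add up to at most $2\varepsilon_\ell/\gamma$. Summing over $s$ and using (10),

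$$
UI(S;X\setminus Y)\le2\eta H(S)+\frac{4|\mathcal S||\mathcal X|\varepsilon_\ell}{\gamma}.
$$

The right side tends to zero as $\eta\to0$ and $\ell\to\infty$.

For $(*)$, take systems $(S,X,Y)$ and $(S,X,Y')$ with the same $P_{SX}$ and with $P_{SY}=P_{SY'}$, and glue them along $(S,X)$. By (T) and the case just proved, $UI(S;X\setminus Y')\le UI(S;X\setminus Y)$. The reverse inequality follows in the same way.

Finally, if $S\to X$ is a garbling of $S\to Y$, then by $(*)$ we may assume that $S-Y-X$ is a Markov chain. Then (2) gives $UI(S;X\setminus Y)=0$. ∎
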